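# P-Hardness of High-Accuracy Sinkhorn Scaling, Depth Lower Bounds for Cut-Balanced Dual Selection, and Oscillating Local Rates in Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

One Sinkhorn iteration is easy to parallelize. Is the same true of its limit? And can the level-by-level contraction that produces the selected dual potential $f^*$ and the Arrhenius exponent $E^*$ be replaced by a shallow computation? We prove lower bounds for both questions. Throughout, $\eta\in(0,1)$ is an arbitrary constant.

1. **Circuits in the Sinkhorn Fixed Point (Theorem 2.1):** For an explicit class of $n\times n$ cost matrices and regularization $\varepsilon\le 1/(7\ln n)$, the Sinkhorn potential evaluates a circuit of soft maxima, soft minima and averages, with error at most $\varepsilon$.
2. **P-Completeness and Sharp Inapproximability (Theorem 3.1):** Take uniform marginals and polynomially bounded integer costs, zero on the diagonal and positive elsewhere. Comparing two coordinates of $f^*$, or comparing $E^*$ with a threshold, is P-complete. It is P-hard to estimate a potential difference within $(1-\eta)\|C\|_\infty$, or $E^*$ within a factor $n^{1-\eta}$, whereas error $\|C\|_\infty$ and factor $n$ are attainable in NC.
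3. **Hardness of Scaling Zero–One Matrices (Theorem 4.1):** For a $\nu\times\nu$ zero–one matrix with total support, it is P-hard to approximate an entry of the doubly stochastic scaling within a factor $2^{\nu^{1-\eta}}$. It is also P-hard to find a scaling with marginal error $2^{-\nu^\eta}$.
4. **Unconditional Depth Bounds and Oscillating Rates (Theorem 5.1):** Along a segment of cost matrices, $E^*$ can have $2^{\Omega(n)}$ affine pieces. Polynomial-size circuits of linear operations and comparisons therefore need depth $\Omega(n/\log n)$ to compute it, and depth $O(n\log^2n)$ suffices. For one fixed problem, whose marginals have doubly exponentially small atoms, the Sinkhorn spectral gap rises and falls $2^{\Omega(n)}$ times as $\varepsilon$ decreases.

## 1 Introduction

Let $C\in\mathbb R^{n\times n}$, let $a,b$ be positive vectors of equal total mass, and distinguish an index $o$. The entropic plan at temperature $\varepsilon>0$ is determined by

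$$P_{ij}=\exp\big((f^\varepsilon_i+g^\varepsilon_j-C_{ij})/\varepsilon\big),\qquad P\mathbf 1=a,\quad P^T\mathbf 1=b,\quad f^\varepsilon_o=0.\tag{1}$$

We take $a=b=\mathbf 1$ unless stated otherwise. The local rate of Sinkhorn's algorithm is governed by the gap $\gamma(\varepsilon):=1-\lambda_2(D_a^{-1}PD_b^{-1}P^T)$. Put $E^\varepsilon:=-\varepsilon\ln\gamma(\varepsilon)$.

Call $C$ *normalized* if its diagonal is zero and every directed cycle of length at least two has positive cost. For such $C$ and uniform marginals, Eriksson [3, Theorems 3.1 and 4.1] proves that $f^\varepsilon\to f^*$ and $E^\varepsilon\to E^*$ as $\varepsilon\to0^+$. Here $f^*$ is the unique vector with $f^*_o=0$ such that

$$\min_{i\in S,\,j\notin S}(C_{ij}-f_i^*+f_j^*)=\min_{i\notin S,\,j\in S}(C_{ij}-f_i^*+f_j^*)=:\Phi^*(S)>0\tag{2}$$

for every nontrivial cut $S$, and $E^*=\max_S\Phi^*(S)$. Both are computed by at most $n-1$ successive minimum-cycle-mean contractions. We write $f^0:=f^*$ and $E^0:=E^*$.

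Two lines of earlier work bear on the cost of computing these objects.

- *Sequential algorithms.* Up to sign, (2) is the max-balancing condition of Schneider and Schneider [14], who introduced the contraction algorithm. Young, Tarjan and Orlin [17] solve it in $O(n^3)$ operations. Doubly stochastic scaling to error $\delta$ takes time polynomial in the input size and $\log(1/\delta)$ [8, 2]. Lower bounds such as those of He [6] concern the Sinkhorn iteration itself.
- *Parallel algorithms.* The transport cost between probability vectors can be approximated within $\delta$ in depth $\widetilde O(\|C\|_\infty/\delta)$ [7], and assignment with polynomially bounded costs is in RNC [9]. Maximum flow is P-complete [5], but that reduction uses exponentially large capacities, which uniform marginals do not provide.

This leaves two questions about how far the results of [3] can be strengthened.

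1. *Parallel complexity:* Once the optimal assignment is known, can $f^*$, $E^*$ or the Sinkhorn limit be found, even approximately, in polylogarithmic depth?
2. *Complexity of the answer:* Does $E^*$ have a shallow formula, and does $\gamma(\varepsilon)$ approach its limit with few changes of direction?

The first answer is negative unless P = NC, and the second is negative unconditionally, in the senses listed in the abstract. We know of no earlier P-hardness result for max-balancing or for doubly stochastic scaling. Section 2 embeds circuits in (1). Sections 3 and 4 derive the hardness results, Section 5 gives the unconditional bounds, and Section 6 describes their scope.

Several ingredients have precedents. Interpolating along one path after another is familiar from lexicographically minimal Lipschitz extension [10]. Stability bounds for entropic potentials, related to Lemma 2.1, appear in [13]. Deriving depth bounds from parametric complexity is Mulmuley's method [11], and the tent-map counting argument appears in Telgarsky [16]. Our oscillating example is an entropic analogue of the winding central paths of Allamigeon, Benchimol, Gaubert and Joswig [1], which also use doubly exponential data.

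## 2 Circuits in the Sinkhorn Fixed Point

Each gate will be a directed path attached to earlier vertices. It carries far less mass than the earlier paths, so it reads their potentials almost without changing them. Write $\operatorname{osc}x:=\max_ix_i-\min_ix_i$.

**Definition 2.1 (Ear Matrices).** Begin with the vertex $o$, of depth $0$. An *ear* of depth $d\ge1$ and length $\ell\ge2$ adds new vertices $z_1,\dots,z_{\ell-1}$ of depth $d$. It is specified by nonempty sets $A,B$ of vertices of smaller depth and by costs $c_1,\dots,c_\ell$. Its arcs are:

- the entry arcs $i\to z_1$ for $i\in A$, of cost $c_1$;
- the internal arcs $z_{k-1}\to z_k$ for $2\le k<\ell$, of cost $c_k$;
- the exit arcs $z_{\ell-1}\to j$ for $j\in B$, of cost $c_\ell$.

An *ear matrix* $C$ records these costs for a nonempty finite family of ears and has zero diagonal. Its other entries are *background* entries and may equal $+\infty$.

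At temperature $\varepsilon\ge0$ we define a *value* $\varphi_i$ for each vertex and a *level* $\lambda$ for each ear. Set $\varphi_o=0$ and, in order of depth,

$$\alpha:=\varepsilon\ln\sum_{i\in A}e^{\varphi_i/\varepsilon},\qquad \beta:=-\varepsilon\ln\sum_{j\in B}e^{-\varphi_j/\varepsilon},$$

$$\lambda:=\frac{c_1+\dots+c_\ell+\beta-\alpha}{\ell},\qquad \varphi_{z_k}:=\alpha+k\lambda-(c_1+\dots+c_k).\tag{3}$$

At $\varepsilon=0$, read $\alpha=\max_A\varphi$ and $\beta=\min_B\varphi$. Let $\Lambda$ be the largest level. The matrix is *separated* at $\varepsilon$ if:

- (S1) every level is at least $2$;
- (S2) each ear's level exceeds that of every ear of smaller depth by at least $1$;
- (S3) every background entry is at least $\operatorname{osc}\varphi+\Lambda+1$.

When all costs of an ear equal $c$, formula (3) becomes

$$\varphi_{z_k}=\Big(1-\frac k\ell\Big)\alpha+\frac k\ell\,\beta,\qquad \lambda=c+\frac{\beta-\alpha}{\ell}.\tag{4}$$

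Thus $c$ sets the level without affecting the values.

**Lemma 2.1 (Comparison Across a Gap).** *Let $Q\ge0$ be an $n\times n$ matrix with connected bipartite support graph and smallest positive entry $q_{\min}$. Let $P_{ij}=Q_{ij}e^{u_i-v_j}$, and let $h$ be the largest gap between consecutive members of the sorted list of all $u_i$ and $v_j$.*

(a) *If some $\widetilde Q$ with $e^{-\theta}Q\le\widetilde Q\le e^\theta Q$ has the same row and column sums as $P$, then $h\le\theta$.*

(b) *If corresponding row and column sums of $P$ and $Q$ differ by at most $\delta$, then $(1-e^{-h})\,q_{\min}\le2n\delta$.*

*Proof.* Assume $h>0$, and let $I,J$ be the rows and columns above the gap. For a matrix $X$, put

$$\partial X:=\sum_{I\times J^c}X_{ij}-\sum_{I^c\times J}X_{ij}.$$

This equals the total of the row sums in $I$ minus the total of the column sums in $J$. We have $P\ge e^hQ$ on $I\times J^c$ and $P\le e^{-h}Q$ on $I^c\times J$. By connectivity, $Q$ has a positive entry in one of these blocks. Hence $h>\theta$ would give $\partial P>\partial\widetilde Q$, which proves (a). Likewise $\partial P-\partial Q\ge(1-e^{-h})q_{\min}$, which proves (b). □

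**Theorem 2.1 (Circuits in the Sinkhorn Fixed Point).** *Let $C$ be an $n\times n$ ear matrix. In (a) and (b), suppose it is separated at a temperature $0<\varepsilon\le1/(7\ln n)$, and put $Q_{ij}:=e^{-(C_{ij}-\varphi_i+\varphi_j)/\varepsilon}$ for $i\ne j$.*

(a) ***Almost Exact Flow Conservation:*** *There are numbers $F_{ij}$, $i\neq j$, with*

$$Q_{ij}\le F_{ij}\le(1+n^{-4})Q_{ij},\qquad \sum_{j\ne i}F_{ij}=\sum_{j\ne i}F_{ji}=:\sigma_i\le2ne^{-2/\varepsilon}.$$

(b) ***Potentials and Spectral Gap:*** *Suppose $C$ is finite. Let $w\in\{0,1\}^n$ vanish at $o$ and on the ears of largest depth. Consider (1) with marginals $a_i=b_i=m_i:=e^{-w_i/\varepsilon}$, zero diagonal costs, and off-diagonal costs $C_{ij}-w_i$. Then*

$$|f_i^\varepsilon+w_i-\varphi_i|\le\varepsilon\quad\text{for all }i,\qquad |E^\varepsilon-\Lambda|\le5\varepsilon\ln n.\tag{5}$$

*The case $w=0$ is the problem with cost $C$ and uniform marginals.*

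(c) ***Zero Temperature:*** *If $C$ is finite and separated at all sufficiently small $\varepsilon\ge0$, then it is normalized. Moreover $f^*=\varphi$ and $E^*=\Lambda$, with $\varphi$ and $\Lambda$ evaluated at $\varepsilon=0$.*

*Proof. Part (a).* By (3), the reduced cost $C_{ij}-\varphi_i+\varphi_j$ equals $\lambda+\alpha-\varphi_i$ on an entry arc, $\lambda$ on an internal arc, and $\lambda+\varphi_j-\beta$ on an exit arc. All three are at least $\lambda$.

The $Q$-weights of the entry arcs sum to $e^{-\lambda/\varepsilon}$, as do those of the exit arcs, and this is also the weight of each internal arc. So the restriction of $Q$ to an ear is a nonnegative combination of paths from $A$ to $B$, of total weight $e^{-\lambda/\varepsilon}$. Regard each background arc as one more path. By (S3), its weight is at most $e^{-(\Lambda+1)/\varepsilon}$.

Call an arc of an ear *principal* if its weight is at least $e^{-\lambda/\varepsilon}/n$. Every ear contains a principal path from $A$ to $B$ through all its vertices. By induction, the principal arcs of ears of depth at most $d$ strongly connect the vertices of depth at most $d$.

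Close each of our paths with a simple return path of principal arcs, carrying the same weight. For a path in an ear, use only ears of smaller depth. Let $F$ be the resulting circulation.

Only principal arcs gain weight. A principal arc $i\to j$ of level $\lambda$ gains from at most $n^2$ deeper ears and background arcs. By (S2) and (S3), each contributes at most $e^{-(\lambda+1)/\varepsilon}\le n^{-7}e^{-\lambda/\varepsilon}$. The total gain is therefore at most $n^{-4}Q_{ij}$. Finally, (S1) gives $Q_{ij}\le e^{-2/\varepsilon}$ for all $i\neq j$, which bounds $\sigma_i$.

*Part (b).* Put $Q_{ii}:=m_i$. Then $P_{ij}=Q_{ij}e^{u_i-v_j}$ for all $i,j$, where

$$u_i=(f_i^\varepsilon+w_i-\varphi_i)/\varepsilon,\qquad v_j=-(g_j^\varepsilon+\varphi_j)/\varepsilon.$$

Let $\widetilde Q$ have off-diagonal entries $F_{ij}$ and diagonal entries $m_i-\sigma_i$. Both its marginals equal $m$. Since $\sigma_i/m_i\le2n^{-6}\le n^{-4}/2$, Lemma 2.1(a) applies with $\theta=n^{-4}$. All $u_i,v_j$ therefore lie in an interval of length $2n^{-3}\le1/4$. As $u_o=0$, this proves the first bound in (5). It also gives $Q/2\le P\le2Q$.

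For the gap, the Dirichlet identity [3, Eq. (2)] gives $\gamma=\min\mathcal E(x)/V(x)$ over nonconstant $x$, where

$$\mathcal E(x)=\min_y\sum_{i,j}P_{ij}(x_i-y_j)^2,\qquad V(x)=\min_{c\in\mathbb R}\sum_im_i(x_i-c)^2.$$

An ear of level $\Lambda$ has largest depth, by (S2). Let $x$ be the indicator of its vertices. Every arc entering or leaving this set belongs to that ear or to the background. Taking $y=x$ gives $\mathcal E(x)\le2n^2e^{-\Lambda/\varepsilon}$. Since $m=1$ at $o$ and on this ear, $V(x)\ge1/2$.

Conversely, for any $x$ some principal arc $i\to j$ has $|x_i-x_j|\ge(\operatorname{osc}x)/n$. Both $P_{ij}$ and $P_{jj}$ are at least $e^{-\Lambda/\varepsilon}/(2n)$. Keeping these two terms gives $\mathcal E(x)\ge e^{-\Lambda/\varepsilon}(\operatorname{osc}x)^2/(4n^3)$, while $V(x)\le n(\operatorname{osc}x)^2/4$. Thus

$$n^{-4}e^{-\Lambda/\varepsilon}\le\gamma\le4n^2e^{-\Lambda/\varepsilon},$$

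which proves the second bound in (5).

*Part (c).* At $\varepsilon=0$ all off-diagonal reduced costs are at least $2$, so $C$ is normalized. Values and levels are continuous in $\varepsilon\ge0$. Let $\varepsilon\to0^+$ in (5) with $w=0$. □

## 3 P-Completeness and Sharp Inapproximability

The monotone circuit value problem asks for the output of a topologically ordered list of binary AND and OR gates, fed by the constants TRUE and FALSE. It is P-complete under logspace reductions [4]. We call a numerical task *P-hard* if a logspace reduction maps circuits to instances so that any valid answer reveals the circuit's output through one comparison.

In this section the marginals are uniform, and $C$ has zero diagonal and positive integer entries elsewhere. The assignment problem itself is therefore trivial.

**Theorem 3.1 (P-Completeness and Sharp Inapproximability).** *Fix $\eta\in(0,1)$. The hardness statements in (a) and (b) hold for any choice of temperatures $\varepsilon=\varepsilon(n)\in[0,1/(7\ln n)]$.*

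(a) ***Potentials:*** *Given $C,i,j$, it is P-hard to estimate $f_i^\varepsilon-f_j^\varepsilon$ within $(1-\eta)\|C\|_\infty$, even if $\|C\|_\infty\le n^\eta$. The estimate $0$ always has error at most $\|C\|_\infty$.*

(b) ***Activation Energy:*** *It is P-hard to find a number in $[E^\varepsilon,\,n^{1-\eta}E^\varepsilon]$, even if $\|C\|_\infty\le3n$. A number in $[E^*,(n-1)E^*]$ can be found in NC.*

(c) ***Exact Problems:*** *Deciding whether $f_i^*>f_j^*$, and deciding whether $E^*$ is at least a given rational, are P-complete.*

*Proof. The construction.* Append to the given circuit its dual, obtained by exchanging AND with OR and TRUE with FALSE. The dual computes the complementary output. Let $D\ge2$ be the total number of gates, and let $N\ge10D$ be an integer.

At depth $1$, place an ear of length $N+1$ with $A=B=\{o\}$ and costs $1,\dots,1,N+2$. Its level is $2$, and $\varphi_{z_k}=k$. Its last vertex represents TRUE, and $o$ represents FALSE.

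Gate number $d$ becomes an ear of depth $d+1$ and length $N$, with all costs equal to $4d+1$.

- For OR, let $A$ consist of the vertices representing the inputs, and let $B=\{o\}$. The gate is represented by $z_1$, whose value is $(1-1/N)\alpha$.
- For AND, let $A=\{o\}$, and let $B$ consist of the vertices representing the inputs. The gate is represented by $z_{N-1}$, whose value is $(1-1/N)\beta$.

We claim that the vertex representing gate $d$ has value within $2d$ of $N$ if the gate is true, and within $2d$ of $0$ if it is false.

A soft maximum or minimum of two numbers differs from the exact one by at most $\varepsilon\ln2\le1/7$. By induction, the relevant quantity $\alpha$ or $\beta$ is within $2(d-1)+1/7$ of its target, $N$ or $0$. Its absolute value is thus at most $6N/5$, so multiplication by $1-1/N$ changes it by at most $6/5$. Since $1/7+6/5<2$, the claim follows.

By (4), all values lie in $[-2D,N+2D]$, and the level of gate $d$ is within $6/5$ of $4d+1$. Hence (S1) and (S2) hold, and every level is at most $4D+3$. Let $i_+$ and $i_-$ represent the outputs of the original and dual circuits.

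*Part (a).* Take $N=\lceil20/\eta\rceil D$ and set every background entry to $N+8D+4$. Then (S3) holds, and this entry equals $\|C\|_\infty$. Add depth-one ears with $A=B=\{o\}$ and costs $(2,2)$ until $\|C\|_\infty\le n^\eta$. They have value $0$ and level $2$, so separation is preserved.

By Theorem 2.1, $f^\varepsilon_{i_+}-f^\varepsilon_{i_-}$ is positive if the output is true and negative otherwise. Its absolute value is at least

$$N-4D-1=\|C\|_\infty-(12D+5)>(1-\eta)\|C\|_\infty.$$

Every valid estimate therefore has the correct sign. The matrix has polynomial size and can be written in logarithmic space.

For the upper bound, (1) gives $f_i^\varepsilon=-\varepsilon\ln\sum_ke^{(g_k^\varepsilon-C_{ik})/\varepsilon}$. Hence $|f_i^\varepsilon-f_j^\varepsilon|\le\max_k|C_{ik}-C_{jk}|\le\|C\|_\infty$, and this passes to $\varepsilon=0$.

*Part (b).* Add to the unpadded construction a *probe*: an ear of depth $D+2$ and length $2$, with $A=\{o\}$, $B=\{i_+\}$ and both costs equal to $5D+4$. Its level is $\Lambda=5D+4+\varphi_{i_+}/2$, so

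$$\Lambda\in[4D+4,\,6D+4]\ \text{ if the output is false},\qquad \Lambda-\tfrac N2\in[4D+4,\,6D+4]\ \text{ if it is true}.\tag{6}$$

Background entries equal to $3N$ make the matrix separated. Its order is $n=N+2+D(N-1)\le(D+1)N$.

By Theorem 2.1, $|E^\varepsilon-\Lambda|\le1$. So $E^\varepsilon\le6D+5$ in the false case and $E^\varepsilon\ge N/2$ in the true case. For $N=(7D)^{2\lceil1/\eta\rceil}$,

$$n^{1-\eta}(6D+5)\le22D^2N^{1-\eta}<N/2.$$

Comparison with $N/2$ therefore reveals the output.

For the upper bound, compute the shortest-path distances $d(i,j)$ of $C$ by repeated min-plus squaring, and return $R:=\frac12\max_{i,j}\big(d(i,j)+d(j,i)\big)$. Passing to the nonnegative reduced costs in (2) preserves the cost of every closed walk. A closed walk that crosses a maximizing cut costs at least $2E^*$, so $R\ge E^*$. Every cut has an outgoing arc of reduced cost at most $E^*$, so these arcs form a strongly connected graph. Thus $R\le(n-1)E^*$.

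*Part (c).* The two reductions prove hardness. For membership in P, run the contraction algorithm of [14, 3]. Each of its fewer than $n$ rounds multiplies the common denominator, and a bound on all magnitudes, by $O(n)$. All numbers therefore have polynomial length. □

## 4 Hardness of Scaling Zero–One Matrices

A nonnegative square matrix $M$ has *total support* if some doubly stochastic matrix has the same support. In that case there is a unique doubly stochastic matrix $XMY$ with $X,Y$ positive diagonal, the *Sinkhorn limit* of $M$ [15]. A *$\delta$-scaling* is a matrix $XMY$ whose row and column sums are all within $\delta$ of $1$. We now remove the costs from the construction.

**Theorem 4.1 (Hardness of Scaling Zero–One Matrices).** *Fix $\eta\in(0,1)$, and let the input be a $\nu\times\nu$ zero–one matrix $M$ with total support.*

(a) ***Entries of the Limit:*** *It is P-hard to approximate a specified nonzero entry of the Sinkhorn limit within a factor $2^{\nu^{1-\eta}}$. The estimate $1$ is always within a factor $\nu^\nu$.*

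(b) ***High-Accuracy Scaling:*** *It is P-hard to compute a $2^{-\nu^\eta}$-scaling.*

*Proof. Part (a).* Let $P_{ij}=x_iM_{ij}y_j$ be the Sinkhorn limit. Each row has entropy at most $\ln\nu$, so

$$\ln\prod_ix_iy_i=\sum_{i,j}P_{ij}\ln P_{ij}\ge-\nu\ln\nu.$$

By Birkhoff's theorem, every nonzero entry lies on a perfect matching of the support. The entries on that matching are at most $1$ and have product $\prod_ix_iy_i$. Hence every nonzero entry is at least $\nu^{-\nu}$.

For hardness, take the ear matrix with probe from the proof of Theorem 3.1(b), with $N\ge20D$ and all background entries $+\infty$. Its order satisfies $n\ge120$. Put $L:=\lceil7\log_2n\rceil$ and $\varepsilon:=1/(L\ln2)$. Then Theorem 2.1(a) applies, and $e^{-c/\varepsilon}=2^{-Lc}$.

Let $H_k$ be the $k\times k$ zero–one matrix with ones at the positions $(s,t)$ for which $t\le s+1$. Summing geometric series shows that the factors

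$$x_s=2^{-\min(s,k-1)},\qquad y_t=2^{\max(t-2,0)}$$

make it doubly stochastic. The scaled diagonal and superdiagonal entries are at least $1/4$.

Build $M$ from one diagonal block $H_{k_i}$ for each vertex $i$, where $k_i$ is $1$ plus $L$ times the largest finite entry in row $i$ of $C$. For each ear arc $i\to j$, add a *link*: a one in row $LC_{ij}$ of block $i$ and column $1$ of block $j$. One arc costs $N+2\le n$, and all others cost at most $5D+4$. The order of $M$ therefore satisfies

$$\nu\le8nLD\le n^3.\tag{7}$$

Multiply row $s$ of block $i$ by $x_se^{\varphi_i/\varepsilon}$, and column $t$ of block $j$ by $y_te^{-\varphi_j/\varepsilon}$. In the resulting matrix $Q'$, every diagonal block is doubly stochastic, and the link for $i\to j$ equals $Q_{ij}$.

We correct $Q'$ using the circulation $F$. Replace each link $Q_{ij}$ by $F_{ij}$. With $s=LC_{ij}$, subtract $F_{ij}$ from positions $(1,1),\dots,(s,s)$ of block $i$, and add it at positions $(1,2),\dots,(s-1,s)$.

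After all these changes, every row sums to $1$. Within block $i$, only the sum of column $1$ has changed. It has decreased by $\sigma_i$, which is exactly the total of its incoming links. So the corrected matrix is doubly stochastic.

Entries within blocks change by a relative amount at most $4\sigma_i\le8n^{-13}$. Thus every entry changes by a factor between $e^{-n^{-4}}$ and $e^{n^{-4}}$. In particular, $M$ has total support. Its support graph is connected, so Lemma 2.1(a) and (7) put its Sinkhorn limit within a factor $e^{2\nu n^{-4}}\le2$ of $Q'$, entry by entry.

In $Q'$, the link for the probe's exit arc equals $2^{-L\Lambda}$. By (6), the corresponding entry $p$ of the limit satisfies

$$p\ge2^{-L(6D+4)-1}\ \text{ if the output is false},\qquad p\le2^{-L(N/2+4D+4)+1}\ \text{ if it is true}.$$

The ratio of these bounds is $2^{L(N/2-2D)-2}>2^{2N}$. An approximation within a factor $2^N$ therefore decides the circuit.

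Finally, take $N=(20D)^k$. By (7), $\nu=O(N^{1+2/k}\log N)$ with an absolute implied constant. Hence $N\ge\nu^{1-\eta}$ for a sufficiently large constant $k=k(\eta)$.

*Part (b).* Take a $\delta$-scaling of this $M$ with $\delta\le\nu^{-\nu-2}/16$. Apply Lemma 2.1(b) with the Sinkhorn limit in the role of $Q$. Since $q_{\min}\ge\nu^{-\nu}$, we obtain $1-e^{-h}\le1/(8\nu)$, and so $h\le1/(4\nu)$. The $\delta$-scaling is thus entrywise within a factor $e^{1/2}$ of the limit, and it decides the circuit.

Now take the direct sum of $M$ with an identity matrix, of total order $\nu'=\nu^{2\lceil1/\eta\rceil}$. A $2^{-(\nu')^\eta}$-scaling of the sum restricts to a scaling of $M$ with error at most $2^{-\nu^2}\le\nu^{-\nu-2}/16$. □

## 5 Unconditional Depth Bounds and Oscillating Rates

A *real circuit* takes the entries of $C$ and real constants as inputs. Its gates are the binary operations $+,-,\times,\div$ and the selection "$v$ if $u>0$, otherwise $v'$". It must not divide by zero on a valid input. It is *linear* if $\times$ and $\div$ are replaced by multiplication by real constants. The contraction algorithm uses only these linear operations and selections.

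**Theorem 5.1 (Exponentially Many Pieces, Depth, and Oscillation).** *Let $n\ge344$ and $D:=\lfloor(n-243)/101\rfloor$. There are a matrix $G\in\{0,\dots,n\}^{n\times n}$ with zero diagonal and a vector $w\in\{0,1\}^n$ for which the following hold.*

(a) ***Exponentially Many Pieces:*** *For $t\in[1,3]$, let $C(t)$ have zero diagonal and off-diagonal entries $tG_{ij}+w_i$. Then $C(t)$ is normalized. Both $E^*(C(t))$ and one coordinate of $f^*(C(t))$ are piecewise affine in $t$, with exactly $2^D$ pieces.*

(b) ***Depth:*** *Suppose a real circuit of size $S$ and depth $\Delta$ computes $E^*$, or $f^*$, on all normalized $n\times n$ matrices. Then*

$$\Delta\log_2(S+1)+\Delta^2/2\ge D,$$

*and the term $\Delta^2/2$ can be dropped for linear circuits. In particular, size at most $2^{\sqrt n}$ forces depth $\Omega(\sqrt n)$. For linear circuits of polynomial size, depth $\Omega(n/\log n)$ is necessary and depth $O(n\log^2n)$ is sufficient.*

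(c) ***Oscillating Local Rate:*** *For every $R>1$ there are temperatures $\varepsilon_0>\dots>\varepsilon_{2^D}>0$ and a nonempty open set of pairs of probability marginals on which the problem with cost $G$ satisfies*

$$\gamma(\varepsilon_j)>R\,\gamma(\varepsilon_k)\qquad\text{whenever $j$ is even and }|j-k|=1.$$

*Proof. Part (a).* Put $K:=48D+120$. We specify the ears by their costs in $G$, and compute values and levels for $C(t)$.

*Constants.* At depth $1$, place an ear of length $2K$ with $A=B=\{o\}$ and all costs $4$. Reserve the names $z_1,\dots,z_{2K-1}$ for its vertices, and let $w=1$ exactly on $z_K,\dots,z_{2K-1}$. In $C(t)$ its first $K$ arcs cost $4t$ and its last $K$ arcs cost $4t+1$. Its level is $4t+\frac12$, and $\varphi_{z_k}=\min(k,2K-k)/2$. All arcs of later ears will start at vertices with $w=0$.

*Inputs.* At depth $2$, place two ears of length $2$. The first has $A=B=\{o\}$ and costs $(7,9)$, and its vertex $x_0$ has value $t$. The second has $A=B=\{z_8\}$ and costs $(9,7)$, and its vertex $\bar x_0$ has value $4-t$. Both have level $8t$. Put $p_0:=z_2$ and $q_0:=z_4$, of values $1$ and $2$.

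*Folding.* For $k=1,\dots,D$, place three ears at depth $k+2$, with all costs $4(k+2)$:

- an ear of length $2$ from $\{x_{k-1},\bar x_{k-1}\}$ to $\{p_{k-1}\}$, with vertex $x_k$;
- an ear of length $2$ from $\{q_{k-1}\}$ to $\{x_{k-1},\bar x_{k-1}\}$, with vertex $\bar x_k$;
- an ear of length $4$ from $\{p_{k-1}\}$ to $\{q_{k-1}\}$, whose second and third new vertices are $p_k$ and $q_k$.

*Probe.* At depth $D+3$, place an ear of length $2$ and zero costs from $\{x_D\}$ to $\{z_K\}$.

There are now $2K+5D+3=101D+243$ vertices. Add copies of the ear of $x_0$ to reach $n$, and set all background entries of $G$ to $K$.

Let $T(y):=2|y|-1$. We claim that at temperature zero

$$\varphi_{q_k}-\varphi_{p_k}=4^{-k},\qquad \varphi_{x_k}-\varphi_{q_k}=\varphi_{q_k}-\varphi_{\bar x_k}=4^{-k}\,T^k(t-2),\tag{8}$$

with $\varphi_{q_k}$ independent of $t$. This holds for $k=0$. Suppose that at one stage $p,q,x,\bar x$ have values $c-r,\ c,\ c+ry,\ c-ry$. By (4), their successors have values

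$$c-\frac r2,\qquad c-\frac r4,\qquad c-\frac r2+\frac{r|y|}2,\qquad c-\frac{r|y|}2.$$

The last two equal $c-\frac r4\pm\frac r4T(y)$, which proves (8).

We check separation for $0\le\varepsilon\le1/(2D)$. Soft maxima and minima are $1$-Lipschitz in the sup norm, so each folding stage adds at most $\varepsilon\ln2$ to the deviation from the zero-temperature values. All values and levels thus move by at most $D\varepsilon$. The input and folding values lie in $[1,3]$ at temperature zero, and hence in $[\frac12,\frac72]$ at temperature $\varepsilon$.

An ear of depth $d\le D+2$ therefore has level within $3/2$ of $4dt$. In particular, its level is at most $12D+26$. The probe has level

$$\Lambda=K/4-\varphi_{x_D}/2\ge12D+28.$$

This gives (S1) and (S2). Condition (S3) holds because $\operatorname{osc}\varphi=K/2$ and $\Lambda\le K/4$.

By Theorem 2.1(c) and (8), there is a constant $\kappa$, independent of $t$, with

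$$E^*(C(t))=\frac K4-\frac12f^*_{x_D}=\kappa-\frac{4^{-D}}2\,T^D(t-2).\tag{9}$$

The function $T^D(t-2)$ equals $(-1)^j$ at $t_j:=1+j2^{1-D}$ for $0\le j\le2^D$, and it is affine between these points. This proves (a).

*Part (b).* Feed $C(t)$ to the circuit. We subdivide $(1,3)$ successively by removing finitely many points. At stage $j$, every gate of depth at most $j$ is, on each remaining open interval, a ratio of polynomials of degree at most $2^j$ with nonvanishing denominator.

Arithmetic gates at depth $j+1$ at most double the degree. On each interval, a selection at depth $j+1$ tests a function that either vanishes identically or has at most $2^j$ zeros. Removing these zeros multiplies the number of intervals by at most $1+S2^j\le(S+1)2^j$.

The output is therefore smooth on each of at most $(S+1)^\Delta2^{\Delta^2/2}$ intervals. In a linear circuit all these functions are affine, and the bound is $(S+1)^\Delta$. Every kink of (9) must have been removed, so there are at least $2^D$ intervals. This proves both lower bounds.

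For the upper bound, run $n-1$ rounds of [3, Definition 3.1], idling once a single cluster remains. Store the partition, and flags for infinite entries, as zero–one values. If $W$ is the contracted matrix, its minimum cycle mean is $\min_{i,\,k\le n}(W^k)_{ii}/k$, with powers taken in min-plus arithmetic. These powers, the shortest-path potentials and the strong components are all obtained by repeated squaring. Each round thus has polynomial size and depth $O(\log^2n)$.

*Part (c).* Define $\tau$ by

$$1/\tau=4^D\big(\ln(2R)+2D+10\ln n\big).$$

Then $\tau\le\min\{1/(2D),\,1/(7\ln n)\}$. Take both marginals proportional to $m_i=e^{-w_i/\tau}$; they do not depend on $t$.

Theorem 2.1(b), applied to $C(t)$ at temperature $\tau$, describes the problem with these marginals and cost $tG$. That problem has the same plan as the one with cost $G$ at temperature $\tau/t$. Put $\varepsilon_j:=\tau/t_j$. Combining (5), (9) and the deviation bound $D\tau$ gives

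$$\Big|\ln\gamma(\varepsilon_j)+\frac\kappa\tau-(-1)^j\frac{4^{-D}}{2\tau}\Big|\le D+5\ln n.$$

Hence $\gamma(\varepsilon_j)\ge2R\,\gamma(\varepsilon_k)$ when $j$ is even and $|j-k|=1$. At each of these finitely many temperatures the gap is continuous in the marginals, so the claimed inequalities hold on a neighbourhood. □

The open set in (c) contains generic marginals, for which [3, Theorem 2.1] shows that $\gamma(\varepsilon)$ has a positive limit. Even in that regime, the gap can change direction exponentially many times on the way to its limit.

## 6 Scope of the Bounds

Theorem 4.1(b) cannot be extended to inverse-polynomial accuracy unless P ⊆ RNC. This follows from a network-flow discretization in the spirit of Rote and Zachariasen [12].

Give every row supply $q$ and every column demand $q$. Replace each one of $M$ by $q+1$ parallel unit-capacity arcs, the $k$th having an integer cost within $1$ of $q\ln k$. For polynomial $q$, an optimal integer flow can be found in RNC through weighted matching [9], and dual variables $u_i,v_j$ then follow from shortest paths. If an entry carries $k$ units, complementary slackness gives

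$$ke^{-1/q}\le e^{(u_i+v_j)/q}\le(k+1)e^{1/q}.$$

So $M_{ij}e^{(u_i+v_j)/q}/q$ is an $O(\nu/q)$-scaling. The hardness in our examples lies in the exponentially small flows, which are the flows that select $f^*$ and determine $E^*$.

Sections 3 and 4 exclude NC algorithms under the assumption P ≠ NC. Theorem 5.1(b) needs no such assumption, but it concerns exact computation by real circuits. The marginals constructed in Theorem 5.1(c) have doubly exponentially small atoms, and we make no such oscillation claim for marginals of polynomial bit length. None of the results is claimed for Euclidean costs in fixed dimension.
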